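# Distributed Time- and Event-Triggered Observers: A Short Proof of the Non-Pathological Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear leader and a fixed digraph with a spanning tree rooted at the leader, Wang, Shu and Chen determined all sampling periods at which some positive gain makes their zero-order-hold distributed observer converge. This note gives a shorter, self-contained proof of their theorem under the same hypotheses. Once the free motion of the leader is factored out, each mode of the error is stable exactly when a point moving along a ray lies in a disc. The four conditions of the theorem and the interval of stabilizing gains are read off from this one inequality. The continuous-time limit, the sinusoidal case and convergence under vanishing triggering functions are then recovered in a few lines each.

## I. Introduction

In leader-following control, a group of agents has to track a signal generated by
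$$\dot v(t)=Sv(t),\qquad S\in\mathbb R^{n\times n}.\tag{1}$$
When only some agents measure $v$, the others can reconstruct it with the distributed observer of Su and Huang [2]. In continuous time, every sufficiently large coupling gain works, provided that the leader reaches each agent through the graph.

With sampled signals, a suitable gain may not exist. Some periods destroy the stabilizability even of a single plant [3], and in a network the admissible periods also depend on the Laplacian spectrum, as shown for second-order agents in [4]. For the periodically sampled distributed observer, Wang, Shu and Chen [1, Theorem 1] obtained a necessary and sufficient condition in four parts. Later, [5] gave a sufficient bound for aperiodic sampling of jointly observable systems.

The proof in [1], which is the only one known to me, expands the squared modulus of each error eigenvalue as a quadratic in the gain. It puts the coefficients and the discriminant into trigonometric form and then examines the roots separately for four classes of leader eigenvalues. A zero eigenvalue is fitted into the formulas by means of three two-variable Taylor expansions and a discussion of quadrants.

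The proof below uses two older ideas. Factoring out the common free motion is a standard step in synchronization theory; see Scardovi and Sepulchre [6]. Inequalities of the form $|1-\mu\lambda|<r$, with $\lambda$ a graph eigenvalue, and the resulting gain intervals are familiar from discrete-time consensus and observers; see You and Xie [7], Huang [8] and, for recent related work, [9]. The reduction to scalar eigenvalues is the same as in [1]. The contributions are as follows:

1. The trigonometric quantities of [1] are identified as the polar coordinates of a single integral. This removes the computation of coefficients and discriminants, and continuity of the integral replaces the Taylor expansions.
2. Under the same spanning-tree assumption, the whole of [1, Theorem 1] is derived from one inequality valid for all modes. The matrix $S$ is arbitrary, and no diagonalizability is required.

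Section II describes the observer and gives the polar form. Section III proves the theorem and its consequences. Section IV contains an example, and Section V concludes.

**Notation:** $j=\sqrt{-1}$, $\otimes$ is the Kronecker product, $y^*$ is the conjugate transpose of $y$, and $\|\cdot\|$ is the 2-norm. The argument $\operatorname{Arg}$ takes values in $(-\pi,\pi]$, with $\operatorname{Arg}0=0$. A matrix is *Schur* if all its eigenvalues have modulus less than one.

## II. Objective Formulation

### A. Graph theory

Let $\mathcal G$ be a fixed digraph without self-loops on $\{0,1,\dots,N\}$. Vertex $0$ is the leader, and $\mathcal V_F=\{1,\dots,N\}$ is the set of followers. Write $\mathcal N_i$ for the set of vertices with an edge to $i$. The matrix $H\in\mathbb R^{N\times N}$ has $H_{ii}=|\mathcal N_i|$, $H_{ip}=-1$ for $p\in\mathcal N_i\setminus\{0\}$, and zeros elsewhere.

### B. Mixed time- and event-triggered observers

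Fix a period $h>0$ and put $t_k=kh$. On $[t_k,t_{k+1})$, follower $i$ runs the observer of [1],
$$\dot\eta_i(t)=S\eta_i(t)+\mu\sum_{p\in\mathcal N_i}\big(\hat\eta_p(t_k)-\hat\eta_i(t_k)\big),\tag{2}$$
where $\hat\eta_0(t_k)=v(t_k)$ and $\hat\eta_i(0)=\eta_i(0)$. For $k\ge1$, the value $\hat\eta_i(t_k)$ is the prediction $e^{Sh}\hat\eta_i(t_{k-1})$, unless this differs in norm from $\eta_i(t_k)$ by more than $f_i(t_k)$. In that event it is reset to $\eta_i(t_k)$ and broadcast. The *triggering functions* $f_i$ are positive and tend to zero. The *time-triggered* observer resets at every $t_k$.

**Assumption 1.** Every follower can be reached from vertex $0$ by a directed path. Equivalently, $\mathcal G$ has a spanning tree rooted at $0$.

As in [1], the subscript letter distinguishes the eigenvalues $\lambda_i$, $i\in\mathcal V_F$, of $H$ from the eigenvalues $\lambda_q$, $q\in\mathcal Q=\{1,\dots,n\}$, of $S$. Their arguments are $\theta_i$ and $\theta_q$. The set $\mathcal Q$ is divided into
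$$\begin{aligned}
\mathcal Q_1&=\{q:\operatorname{Re}\lambda_q>0\},&\mathcal Q_2&=\{q:\operatorname{Re}\lambda_q<0\},\\
\mathcal Q_3&=\{q:\operatorname{Re}\lambda_q=0,\ \lambda_q\ne0\},&\mathcal Q_4&=\{q:\lambda_q=0\}.
\end{aligned}$$

### C. Technical lemmas

The first lemma is well known; see [2]. Appendix A includes its proof.

**Lemma 1.** Under Assumption 1, $\operatorname{Re}\lambda_i>0$ for all $i\in\mathcal V_F$.

The theorem of [1] is stated in terms of
$$\begin{aligned}
U_q&=e^{h\operatorname{Re}\lambda_q}-\cos(h\operatorname{Im}\lambda_q),&V_q&=\sin(h\operatorname{Im}\lambda_q),\\
\phi_q&=\operatorname{Arg}(U_q+jV_q),&\psi_{i,q}&=\theta_i+\phi_q-\theta_q,
\end{aligned}$$
and of two expressions that we abbreviate as
$$r_q=e^{-h\operatorname{Re}\lambda_q},\qquad m_{i,q}=\frac{|\lambda_i|}{|\lambda_q|}\,r_q\sqrt{U_q^2+V_q^2}.$$
At $\lambda_q=0$, following [1], $m_{i,q}$ and $e^{j\psi_{i,q}}$ stand for their limits as $\lambda_q\to0$. The next lemma shows in particular that these limits exist.

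**Lemma 2.** Under Assumption 1, for all $i\in\mathcal V_F$ and $q\in\mathcal Q$,
$$w_{i,q}:=\lambda_i\int_0^he^{-\lambda_q\tau}\,d\tau=m_{i,q}\,e^{j\psi_{i,q}}.\tag{3}$$
This number vanishes if and only if $\lambda_qh$ is a nonzero integer multiple of $2\pi j$.

*Proof:* For $\lambda_q\ne0$, Euler's formula gives
$$w_{i,q}=\frac{\lambda_i}{\lambda_q}\big(1-e^{-\lambda_qh}\big)=\frac{\lambda_i}{\lambda_q}\,r_q\,(U_q+jV_q).$$
The first expression gives the zeros, since $\lambda_i\neq0$. The second gives (3), since moduli multiply and arguments add. Finally, $w_{i,q}$ is continuous in $\lambda_q$ and equals $h\lambda_i\ne0$ at $\lambda_q=0$. Hence $m_{i,q}=|w_{i,q}|\to h|\lambda_i|$ and $e^{j\psi_{i,q}}=w_{i,q}/|w_{i,q}|\to e^{j\theta_i}$ as $\lambda_q\to0$, so (3) holds there too. $\square$

## III. Non-pathological Sampling and Convergence Analysis

### A. Error dynamics

Stack the vectors $\eta_i-v$ into $\tilde\eta$, and the vectors $\eta_i(t_k)-\hat\eta_i(t_k)$ into $\bar\eta(t_k)$. By (1) and (2), on $[t_k,t_{k+1})$,
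$$\dot{\tilde\eta}(t)=(I_N\otimes S)\tilde\eta(t)-\mu(H\otimes I_n)\big(\tilde\eta(t_k)-\bar\eta(t_k)\big).\tag{4}$$
Integration over one period yields
$$\tilde\eta(t_{k+1})=F(\mu)\tilde\eta(t_k)+G(\mu)\bar\eta(t_k),\tag{5}$$
where
$$G(\mu)=\mu H\otimes\int_0^he^{S\tau}d\tau,\qquad F(\mu)=I_N\otimes e^{Sh}-G(\mu).$$
The time-triggered observer has $\bar\eta(t_k)=0$, so it converges from all initial states exactly when $F(\mu)$ is Schur.

**Lemma 3.** The eigenvalues of $F(\mu)$ are $e^{\lambda_qh}(1-\mu w_{i,q})$, for $i\in\mathcal V_F$ and $q\in\mathcal Q$.

*Proof:* Choose complex matrices $P$ and $R$ with $P^{-1}HP$ and $R^{-1}SR$ upper triangular. Then $(P\otimes R)^{-1}F(\mu)(P\otimes R)$ is upper triangular, with diagonal entries $e^{\lambda_qh}-\mu\lambda_i\int_0^he^{\lambda_q\tau}d\tau$. Replace $\tau$ by $h-\tau$ in the integral. $\square$

### B. Non-pathological sampling periods

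**Theorem 1** (Wang, Shu and Chen [1, Theorem 1])**.** Let Assumption 1 hold and let $h>0$. Then $F(\mu)$ is Schur for some $\mu>0$ if and only if the following four conditions hold.

- **(I)** *Phase condition:* $|\psi_{i,q}|<\pi/2$ for all $q\in\mathcal Q_1\cup\mathcal Q_3$ and $i\in\mathcal V_F$.
- **(II)** *Magnitude condition:* $e^{2h\operatorname{Re}\lambda_q}<\csc^2\psi_{i,q}$ for all $q\in\mathcal Q_1$ and $i\in\mathcal V_F$, where $\csc^2$ is $+\infty$ at the zeros of the sine.
- **(III)** *Non-zero spectral mapping:* $h\operatorname{Im}\lambda_q\notin2\pi\mathbb Z$ for all $q\in\mathcal Q_3$.
- **(IV)** The set $\mathcal M=\bigcap_{i\in\mathcal V_F,\,q\in\mathcal Q}(\underline\mu_{i,q},\bar\mu_{i,q})$ is nonempty, where

$$\underline\mu_{i,q}=\frac{\cos\psi_{i,q}-\sqrt{r_q^2-\sin^2\psi_{i,q}}}{m_{i,q}},\qquad
\bar\mu_{i,q}=\frac{\cos\psi_{i,q}+\sqrt{r_q^2-\sin^2\psi_{i,q}}}{m_{i,q}}.$$

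Under (I)–(III), these endpoints are real and finite, and $\mathcal M$ is the set of all real $\mu$ for which $F(\mu)$ is Schur.

*Proof:* We drop the subscripts of $w,m,\psi,r,\underline\mu,\bar\mu$. By Lemma 3, $F(\mu)$ is Schur if and only if $|1-\mu w|<r$ for every pair $(i,q)$. By Lemma 2, $|1-\mu w|=|\mu m-e^{-j\psi}|$, so for real $\mu$ this inequality is
$$(\mu m-\cos\psi)^2+\sin^2\psi<r^2.\tag{6}$$
Whenever $m>0$ and $\sin^2\psi<r^2$, its solution set is $(\underline\mu,\bar\mu)$.

By Lemma 2, condition (III) says that $m>0$ for all pairs, and $m=0$ can occur only when $r=1$. Condition (I) says that
$$\cos\psi>0\quad\text{for all pairs with }r\le1.\tag{7}$$
Indeed, for $q\in\mathcal Q_1\cup\mathcal Q_3$, the numbers $\lambda_i$, $U_q+jV_q$ and $\lambda_q$ have nonnegative real parts. Thus $|\psi|\le3\pi/2$, and in this range $\cos\psi>0$ means $|\psi|<\pi/2$. For $q\in\mathcal Q_4$, we always have $\cos\psi=\cos\theta_i>0$.

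*Necessity.* Let $\mu>0$ satisfy (6) for all pairs. Then $\sin^2\psi<r^2$ for all pairs, which gives (II). If $r\le1$, then $1-\mu\operatorname{Re}w\le|1-\mu w|<1$, so $m\cos\psi=\operatorname{Re}w>0$. This gives (I) and (III). Hence $\mu$ lies in every interval $(\underline\mu,\bar\mu)$, which gives (IV).

*Sufficiency.* Assume (I)–(III), so that $m>0$ for all pairs. The inequality $\sin^2\psi<r^2$ holds by (II) if $r<1$, by (7) if $r=1$, and trivially if $r>1$. Therefore $\mathcal M$ is the set of real $\mu$ for which $F(\mu)$ is Schur. Every $\bar\mu$ is positive, by (7) if $r\le1$, and because $\sqrt{r^2-\sin^2\psi}>|\cos\psi|$ if $r>1$. Under (IV), $\mathcal M$ is thus a nonempty interval with a positive right endpoint, so it contains a positive gain. $\square$

**Remark 1.** As $\mu$ increases from $0$, the point $1-\mu w$ leaves $1$ along a ray, and it has to lie in the disc $|z|<r$. If it does not start in that disc, then it must move (III), it must initially approach the origin (I), and its line must meet the disc (II). Condition (IV) asks that all the points be in their discs at once.

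**Remark 2.** If $\lambda_q\ne0$ and $U_q=V_q=0$, then [1] assigns $\phi_q$ by a limit, whereas here $\phi_q=0$. Condition (III) fails in that situation, so the choice does not affect the theorem.

### C. The continuous-time limit and sinusoidal leaders

The integral (3) also gives short proofs of [1, Corollaries 1 and 2].

**Corollary 1.** Under Assumption 1, (I)–(IV) hold for all sufficiently small $h$. As $h\to0$, we have $\bar\mu_{i,q}\to+\infty$ and $\underline\mu_{i,q}\to\operatorname{Re}\lambda_q/\operatorname{Re}\lambda_i$.

*Proof:* We have $r\to1$ and $w/h\to\lambda_i$, so $m/h\to|\lambda_i|$ and $e^{j\psi}\to e^{j\theta_i}$. Since $\cos\theta_i>0$, conditions (I)–(III) hold for small $h$. Moreover,
$$h\bar\mu\to\frac{2\operatorname{Re}\lambda_i}{|\lambda_i|^2}>0,\qquad h\,\underline\mu\,\bar\mu=\frac{h(1-r^2)}{m^2}\to\frac{2\operatorname{Re}\lambda_q}{|\lambda_i|^2}.$$
The two stated limits follow, and they imply (IV) for small $h$. $\square$

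**Corollary 2.** Let Assumption 1 hold and $\mathcal Q=\mathcal Q_3$. Let $x_q\in[0,2\pi)$ be the remainder of $|\lambda_q|h$ modulo $2\pi$. Then $F(\mu)$ is Schur for some $\mu>0$ if and only if
$$0<x_q<\pi-2\max_{i\in\mathcal V_F}|\theta_i|\qquad\text{for all }q\in\mathcal Q.$$

*Proof:* Here $r=1$, and for $\mu>0$ the inequality $|1-\mu w|<1$ means $\mu|w|^2<2\operatorname{Re}w$. A common positive gain therefore exists exactly when $\operatorname{Re}w>0$ for all pairs. Full periods contribute nothing to the integral (3), so for $\lambda_q=\pm j|\lambda_q|$,
$$w=\frac{2|\lambda_i|}{|\lambda_q|}\sin(x_q/2)\,e^{j(\theta_i\mp x_q/2)}.$$
Both signs occur because $S$ is real. Since $|\theta_i|+x_q/2<3\pi/2$, both real parts are positive exactly when $x_q>0$ and $|\theta_i|+x_q/2<\pi/2$. $\square$

### D. Convergence under event triggering

**Theorem 2** (cf. [1, Theorem 2])**.** Let Assumption 1 hold and let $\mu>0$. Then $\tilde\eta(t)\to0$ for all initial states and all positive triggering functions tending to zero if and only if (I)–(IV) hold and $\mu\in\mathcal M$. In that case the convergence is exponential whenever all $f_i$ decay exponentially.

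*Proof:* By Theorem 1, the stated condition means that $F=F(\mu)$ is Schur. Write $G=G(\mu)$. The reset rule ensures
$$\|\bar\eta(t_k)\|\le\varepsilon_k:=\sqrt N\max_if_i(t_k).$$

If $F$ is Schur, then $\|F^k\|\le c\gamma^k$ for some $c>0$ and $\gamma\in(0,1)$. Iterating (5) and splitting the sum at $l=k/2$ gives
$$\|\tilde\eta(t_k)\|\le c\gamma^k\|\tilde\eta(0)\|+c\|G\|\sum_{l=0}^{k-1}\gamma^{k-1-l}\varepsilon_l=O\Big(\gamma^{k/2}+\sup_{l\ge k/2}\varepsilon_l\Big).$$
By (4), $\|\tilde\eta(t)\|$ is bounded on $[t_k,t_{k+1})$ by a fixed multiple of $\|\tilde\eta(t_k)\|+\varepsilon_k$. Both convergence claims follow.

If $F$ is not Schur, take a unit vector $y$ with $y^*F=zy^*$ and $|z|\ge1$, and choose $f_i(t_k)=2^{-k}$. By (5), $|y^*\tilde\eta(t_{k+1})|\ge|y^*\tilde\eta(t_k)|-\|G\|\varepsilon_k$. Hence
$$|y^*\tilde\eta(t_k)|\ge|y^*\tilde\eta(0)|-2\sqrt N\,\|G\|\qquad\text{for all }k.$$
Some real initial error makes the right side positive, and then $\tilde\eta$ does not tend to zero. $\square$

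## IV. Numerical Example

Take one follower, so that $H=1$, and let $S=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Then $r=1$ and (II) is vacuous. Formula (3) gives the following values.

| $h$ | $w$ | Real gains with $F(\mu)$ Schur | Conditions |
|---|---|---|---|
| $\pi/2$ | $1\pm j$ | $(0,1)$ | all hold |
| $3\pi/2$ | $-1\pm j$ | $(-1,0)$ | only (I) fails |
| $2\pi$ | $0$ | none | (III) fails |
| $5\pi/2$ | $1\pm j$ | $(0,1)$ | all hold |

As a check, $h=\pi/2$ gives $F(\mu)=-\mu I_2+(1-\mu)S$, whose eigenvalues have squared modulus $\mu^2+(1-\mu)^2$. The second row shows that a nonempty gain interval alone does not ensure a positive gain.

## V. Conclusions

For a fixed digraph with a spanning tree rooted at the leader, the non-pathological sampling theorem of [1] follows from the polar form (3) and the inequality (6). The same integral yields the continuous-time limit and the admissible periods for sinusoidal leaders. The inter-event bounds of [1] are separate results and have not been treated here.

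## Appendix A

*Proof of Lemma 1:* This is the classical diagonal-dominance argument; cf. [10]. Suppose that $Hx=\lambda x$ with $\max_p|x_p|=1$ and $\operatorname{Re}\lambda\le0$, and put $x_0=0$. Follow a directed path from $0$ to a vertex where the maximum is attained, and let $i$ be the first vertex on it with $|x_i|=1$. Its predecessor $p$ lies in $\mathcal N_i$ and has $|x_p|<1$. With $d=|\mathcal N_i|$, row $i$ of $Hx=\lambda x$ gives
$$d\le|(d-\lambda)x_i|=\Big|\sum_{p\in\mathcal N_i}x_p\Big|<d,$$
a contradiction. $\square$
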